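# Universal Hypothesis Testing in Linear Time: Error Exponents under a Budget of Kernel Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

The quadratic-time Maximum Mean Discrepancy (MMD) test attains the Chernoff–Stein exponent against every alternative. We determine how much of this optimality survives when each observation takes part in only $c$ kernel evaluations on average. Over all adaptive, randomized tests, universal optimality has a sharp threshold: the expected number of evaluations needed to locate one draw from the model. For the Gaussian kernel and a model with a density on $\mathbb R^d$, the threshold is $d$. Against smooth alternatives, the minimax loss of exponent is of order $1/c$. Incomplete U-statistics, which include the usual linear-time tests, lose order $1/\sqrt c$. Under a cap on each observation's load, we find the leading term of their smallest loss for every alternative and show that the B-test attains it. Finally, a regular design of any degree is universally optimal exactly when its maximum cut contains asymptotically half of its edges.

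## 1 Introduction

A goodness-of-fit test decides whether a sample of size $n$ comes from a model $P$. If the alternative $Q$ is known, the best type-II error probability decays exponentially, at the rate given by the Kullback–Leibler Divergence (KLD) $D(P\|Q)$. Hoeffding [17] showed that on a finite alphabet one test attains this rate for all $Q$. Zhu, Chen, Yang and Chen [31, 32] proved that quadratic-time kernel tests do the same on $\mathbb R^d$, and found the optimal two-sample exponent.

Large samples call for cheaper tests. These include the linear-time MMD test [14], the linear-time Kernel Stein Discrepancy (KSD) test [21], the B-test [30], and tests based on a few locations [9, 19]. Zhu et al. point out that their method covers none of them [31, Section 5]. This raises two questions. Can any linear-time kernel test be universally optimal? If a test cannot, how much does it lose?

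**Contributions.** We answer the first question for every kernel and every model. Universal optimality is possible above a threshold $\kappa(k,P)$ on the number of evaluations per observation, and impossible below it (Theorem 1). The threshold is defined by a problem about one observation, although the test may compare observations with one another adaptively.

Whatever the threshold, a test with determinantal locations loses only $O(1/c)$ against smooth alternatives. No test does better in the worst case, and for weak alternatives our two bounds differ by a factor of two (Theorem 2).

We then study incomplete U-statistics with arbitrary real weights. Their smallest loss is given by the modulus of lower semicontinuity of the KLD, and the B-test attains it to leading order for all alternatives at once (Theorem 3). Even so, the B-test needs order $c^2$ evaluations per observation to match the determinantal test with $c$. We also characterize the regular designs that are universally optimal (Theorem 4), and treat the two-sample problem (Theorem 5).

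**Paper Outline.** Section 2 states the problem and Section 3 discusses earlier work. Section 4 treats general tests, Section 5 incomplete U-statistics, and Section 6 two samples. Section 7 concludes. The longer proofs are in the supplement.

## 2 Problem

Let $\mathcal X$ be a Polish space and $k$ a continuous positive definite kernel with $k(x,x)\le1$. Write $\mathcal H$ for its reproducing kernel Hilbert space and $\varphi(x)=k(\cdot,x)$. We assume that $\varphi$ is injective, as it is for every characteristic kernel. Logarithms are natural, and $Pg=\int g\,dP$.

The observations $x_1,\dots,x_n$ are i.i.d. from $Q$. A test has level $\alpha\in(0,1)$ if, for each $n$, it accepts with probability at least $1-\alpha$ when $Q=P$. Alternatives are assumed to satisfy $0<D(P\|Q)<\infty$. If $\beta_n$ is the probability of acceptance under $Q$, the type-II error exponent is
$$E(Q)=\liminf_{n\to\infty}-\tfrac1n\log\beta_n .$$

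**Lemma 1 (Chernoff–Stein [10]).** *Every level $\alpha$ test has $E(Q)\le D(P\|Q)$.*

We call $D(P\|Q)-E(Q)$ the *loss* at $Q$. A test is *universally optimal* if its loss is always zero.

Smoothness of an alternative is measured through $f=\log(dP/dQ)$ by
$$\|f\|=\inf\{\|g\|_{\mathcal H}: f-g\text{ is a.s. constant}\}.$$
We set $\|f\|=\infty$ if there is no such $g$ or if $Q\not\ll P$.

A test sees the data only through $k$. At each step it selects two arguments, each an observation or a point of $\mathcal X$, and receives the kernel value. Its choices may depend on earlier answers and on a random seed. Computations that involve only $P$ and $k$ are free.

Let $\ell_i$ be the number of evaluations in which $x_i$ takes part. The test has *load* $c$ if $\sum_i\ell_i\le cn$ always. Thus bounded load is the same as $O(n)$ evaluations.

**Problem Statement.** For which $c$ is there a universally optimal level $\alpha$ test of load $c$? How small can the loss be for other $c$, and how close do the existing tests come?

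## 3 Related Work

The closest results are those of [31, 32], which put no limit on computation. On finite alphabets, Grootveld et al. [15] revisit the one- and two-sample exponents, and Harsha et al. [16] obtain second-order terms. Unnikrishnan et al. [28] determine the exponents of tests built from a prescribed class of features. These works do not optimize over tests with a given budget.

Fast kernel tests have mainly been compared through separation rates. This includes incomplete U-statistics [25], compression [12], Nyström methods [7, 20] and other subquadratic tests [8]. That criterion concerns shrinking alternatives and does not determine the exponent at a fixed one.

For incomplete U-statistics, existing theory covers variances [5], normal approximation [23] and exponential upper bounds [22]. All regular designs of a given degree have the same variance, whereas their exponents turn out to differ. Large deviation and mean-field results are available for dense or high-degree graphs [1, 4]. Theorem 3 concerns bounded degrees and finds the leading correction to the quadratic-time exponent.

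Several of our tools come from elsewhere. The threshold $\kappa$ resembles the rates of analog compression [29], and its converse uses a potential argument of the kind found in direct product theorems for query complexity [13]. The determinantal identity in Appendix C is known for matrices [11]; see also [2]. The Gaussian clipping in Appendix E follows Charikar and Wirth [6].

## 4 General Goodness-of-Fit Tests under a Budget

A *probe* is an adaptive, randomized procedure applied to a single observation $x$. It evaluates $k(x,x)$, or $k(x,z)$ at points $z$ of its choice, and then stops. Its record $Y$ consists of its seed and its answers. With $x\sim P$, its *cost* is the expected number of evaluations and its *error* is
$$\mathbf E\|\varphi(x)-\mathbf E[\varphi(x)\mid Y]\|^2 .$$

We begin with one lemma for constructing tests and one for proving converses.

**Lemma 2.** *Suppose that for each $j$, $W_j$ is a finitely valued function of the record of a probe of cost at most $c$. Let $P_j,Q_j$ be its laws under $P,Q$. Then some level $\alpha$ test of load $c$ has $E(Q)\ge\liminf_jD(P_j\|Q_j)$ for all $Q$.*

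*Proof.* Treat failure to stop as an output symbol $\bot$. Put $\eta=1/j$ and apply probe $j$ independently to $n'=\lfloor(1-\eta)n\rfloor$ observations. Reject if the budget would be exceeded. Otherwise accept when the empirical law $R$ of the outputs satisfies $R\ge(1-\eta)P_j$. For fixed $j$, the probability of acceptance under $P$ tends to one.

Any such $R$ is a mixture $(1-\eta)P_j+\eta R'$. Hence $D(R\|Q_j)\ge(1-\eta)D(P_j\|Q_j)-H(\eta)$, where $H$ is the binary entropy. If $W_j$ has $N_j$ values, the method of types gives
$$\beta_n\le(n+1)^{N_j}\exp\{-n'[(1-\eta)D(P_j\|Q_j)-H(\eta)]\}.$$
Let $j=j_n\to\infty$ so slowly that the level is $\alpha$ and $N_j\log n=o(n)$. For the first few $n$, always accept. ∎

**Lemma 3.** *Let $dQ/dP\propto e^g$ with $g$ bounded. Let $\mathcal G_n$ be a $\sigma$-field that determines the decision of a test, and suppose that under $P$ the observations are conditionally independent given $\mathcal G_n$. Put*
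$$L_i=\log\mathbf E_P\big[e^{g(x_i)-\mathbf E_P[g(x_i)\mid\mathcal G_n]}\mid\mathcal G_n\big].$$
*If $\mathbf P_P(\text{accept and }\sum_iL_i\ge vn)$ does not tend to zero, the loss at $Q$ is at least $v$.*

*Proof.* Center $g$ under $P$ and let $S=\sum_ig(x_i)$. Then
$$\beta_n=e^{-nD(P\|Q)}\,\mathbf E_P\Big[\mathbf 1_{\rm accept}\exp\Big(\mathbf E_P[S\mid\mathcal G_n]+\sum_iL_i\Big)\Big].$$
By Chebyshev's inequality, $\mathbf E_P[S\mid\mathcal G_n]\ge-n^{2/3}$ with probability tending to one. ∎

### 4.1 The Threshold for Universal Optimality

Define
$$\kappa(k,P)=\inf\{c:\text{there are probes of cost at most $c$ with arbitrarily small error}\}\in[0,\infty].$$

**Theorem 1.** *Let $\kappa=\kappa(k,P)$.*

1. *If $c<\kappa$, there are $v>0$ and finitely many alternatives, each with bounded log-likelihood ratio, such that every level $\alpha$ test of load $c$ loses at least $v$ at one of them.*
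2. *If $c>\kappa$, some level $\alpha$ test of load $c$ has zero loss at every $Q\ll P$. If $c>\kappa+2$, some such test has zero loss at every $Q$.*

*In particular, a universally optimal test with $O(n)$ kernel evaluations exists if and only if $\kappa<\infty$.*

A test needs only aggregate information about the sample. The theorem shows that a universally optimal test must nevertheless pay the full price of locating the individual observations. The proof is in Appendix A, and the following examples are proved in Appendix B.

**Corollary 1.** *Let $k$ be a Gaussian kernel. If $P$ has a density on $\mathbb R^d$, then $\kappa=d$. If $P$ is a Gaussian measure with covariance of infinite rank on a separable Hilbert space, then $\kappa=\infty$.*

### 4.2 The Loss Below the Threshold

Let $\Sigma$ be the integral operator of $k$ on $L^2(P)$.

**Theorem 2.**

1. *Let $\lambda>0$ satisfy $\operatorname{tr}\,\Sigma^2(\Sigma^2+\lambda^2)^{-1}\le c$. Some level $\alpha$ test of load $c$ has loss at most $\frac\lambda4e^{2\|f\|}\|f\|^2$ at every $Q$. The choice $\lambda=1/(2c)$ is always allowed, and gives*
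$$\text{loss}\le e^{2\|f\|}\,\frac{\|f\|^2}{8c}.$$
2. *For each integer $c\ge1$ and each $\rho>0$, there are $\mathcal X,k,P,Q$ with $\|f\|=\rho$ such that every level $\alpha$ test of load $c$, even one that knows $Q$, has*
$$\text{loss}\ge\frac12\log\cosh\frac{\rho}{2\sqrt c}=\frac{\rho^2}{16c}\big(1-O(\rho^2/c)\big).$$

The test in part 1 compares each observation with a random set of locations drawn from a determinantal point process. See Appendix C for the proof.

### 4.3 Remarks

**Spectral Decay.** If the eigenvalues of $\Sigma$ are $O(j^{-s})$ with $s>1$, part 1 of Theorem 2 gives a loss of $O(c^{-s})$.

**Other Measurements.** A test might also use $\int k(x_i,y)\,dP(y)$ or the score at $x_i$. Theorem 1 and its proof are unchanged if such measurements are offered to both tests and probes at unit cost. In the example for part 2 of Theorem 2, the integral is identically zero and gives no help.

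## 5 Incomplete U-Statistic Based Tests

We treat MMD, KSD and two-sample statistics together. Let $h(z,z')=\langle\Phi(z),\Phi(z')\rangle$ be a continuous kernel on a Polish space, with $h(z,z)\le K$. Write $\mu_R=\int\Phi\,dR$. For data $z_i$ drawn i.i.d. from $Q$, define
$$D_0=\min_{\mu_R=0}D(R\|Q),\qquad \omega(r)=D_0-\min_{\|\mu_R\|\le r}D(R\|Q).$$
Assume $0<D_0<\infty$, and let $P_0$ be the unique minimizer defining $D_0$. Put $f_0=\log(dP_0/dQ)$ and $\tau=\int h(z,z)\,dP_0$, and assume $\tau>0$. Define $\|f_0\|$ as in Section 2, using the functions $\langle g,\Phi\rangle$.

For the MMD with a characteristic kernel, take $\Phi=\varphi-\int\varphi\,dP$. Then $P_0=P$, $D_0=D(P\|Q)$ and $f_0=f$. The same identities hold for any bounded continuous Stein kernel whose KSD vanishes only at $P$. In this section the loss is $D_0-E(Q)$.

The argument of [31] rests on lower semicontinuity of the KLD. The function $\omega$ is the modulus of that semicontinuity.

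**Lemma 4.** *The function $\omega$ is concave, and positive for $r>0$. If $\|\mu_{R_l}\|\to0$ and $D(R_l\|Q)\le D_0$, then $R_l\to P_0$ in total variation. If $f_0$ is bounded $Q$-a.s., then $\omega(r)/r\to\|f_0\|\in(0,\infty]$ as $r\to0$.*

*Proof.* Concavity follows from convexity of the KLD. Positivity follows from $\omega(0)=0$ and $\omega(\|\mu_Q\|)=D_0$.

Sublevel sets of $D(\cdot\|Q)$ are weakly compact [10], and $\|\mu_R\|$ is weakly continuous. Hence $R_l\to P_0$ weakly. For $M_l=(R_l+P_0)/2$,
$$D(R_l\|M_l)+D(P_0\|M_l)=D(R_l\|Q)+D_0-2D(M_l\|Q).$$
The right side tends to zero by lower semicontinuity, and Pinsker's inequality gives convergence in total variation.

Let $f_0$ be bounded and $L=\lim_{r\to0}\omega(r)/r$. From $D(R\|Q)\ge Rf_0$ we get $L\le\|f_0\|$. Now suppose $L<\infty$. Take $R=(1+tu)P_0$, with $u$ bounded and centered, and let $t\to0$. This gives $|P_0(uf_0)|\le L\|P_0(u\Phi)\|$. By the Riesz theorem, $f_0=\langle g,\Phi\rangle+\text{constant}$ for some $\|g\|\le L$. ∎

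An *incomplete U-test* computes
$$T=\sum_{i<j}w_{ij}h(z_i,z_j)$$
and accepts when $T$ is at most a nonnegative threshold, which may depend on the data. The weights are arbitrary real numbers, either fixed or drawn independently of the data. The *design* is the graph of pairs with $w_{ij}\ne0$, and its average degree is the load.

With $m$ edges of weight $1/m$, we use the threshold $K/\sqrt{\alpha m}$. The edge terms are uncorrelated under any law with $\mu_R=0$, so this threshold has level $\alpha$. The B-test of load $c$ is the case of disjoint cliques of size $c+1$.

**Theorem 3.** *As $c\to\infty$, the following hold, uniformly over the tests concerned.*

1. *The B-test of load $c$ has loss at most $(1+o(1))\,\omega(\sqrt{\tau/c})$.*
2. *Every incomplete U-test with all degrees at most $c$ has loss at least $(1-o(1))\,\omega(\sqrt{\tau/c})$.*
3. *If $f_0$ is bounded $Q$-a.s., the infimum $\mathcal L(c)$ of the loss over incomplete U-tests of average degree at most $c$ satisfies*
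$$\sqrt c\,\mathcal L(c)\to\sqrt\tau\,\|f_0\|.$$

The classes of tests grow with $c$, so the loss is positive for every finite $c$. Under our assumptions on $h$, the linear-time tests of [14, 21] and the B-test with fixed block size are therefore suboptimal at *every* alternative. To leading order, however, no other design or weighting with the same maximum degree improves on the B-test, even if it is tailored to $Q$.

The proof is in Appendix D. It shifts the law of each observation toward $Q$, and cancels the effect on every edge with negative correlations of size $1/c$. The main work is to realize these correlations on an arbitrary graph at negligible entropy cost.

Growing degrees do not by themselves restore optimality.

**Theorem 4.** *Let $G_n$ be regular graphs of positive degree, with equal weights. If the maximum cut of $G_n$ contains a fraction $1/2+o(1)$ of the edges, the loss is zero. Otherwise the loss is positive whenever $f_0$ is not $P_0$-a.s. constant.*

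See Appendix E for the proof. It follows that the B-test is universally optimal as soon as its block size tends to infinity, however slowly.

Bipartite designs, as in the cross-MMD [26], fail even with quadratically many edges. So does the cyclic version of the subdiagonal design of [25], which joins indices at distance at most $b_n$, when $b_n\to\infty$ and $b_n=o(n)$. Indeed, alternating arcs of length $2b_n/3$ cut a fraction $7/12+o(1)$ of its edges.

## 6 General Two-Sample Problem

Now let $y_1,\dots,y_n\sim P$ and $x_1,\dots,x_n\sim Q$, with both laws unknown and $k$ characteristic. The optimal exponent per pair of observations is [31]
$$\inf_R\{D(R\|P)+D(R\|Q)\}=-2\log\int\sqrt{dP\,dQ},$$
and the minimizer is $R^*\propto\sqrt{dP\,dQ}$.

Section 5 applies with $z=(y,x)$ and $\Phi(z)=\varphi(y)-\varphi(x)$. Here $\mu_R=0$ means that $R$ has equal marginals. Thus $D_0$ is the exponent above, $P_0=R^*\times R^*$ and $\|f_0\|=\|f\|/2$. Theorems 3 and 4 therefore cover the linear-time two-sample test and the two-sample B-test.

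Improving on them requires a further step, since locations must now come from the data. A fixed number of random landmarks is unrepresentative with a probability that does not decay with $n$. We check the landmarks against the rest of the sample and *reject* if the check fails. This charges unrepresentative landmarks to the type-I error.

Fix $s\ge2$, and let $\Pi$ be the projection onto the span of $\varphi(y_1),\dots,\varphi(y_s)$. Split the remaining pairs into blocks of size $s$, discarding an incomplete block, and let $n'$ be the number of pairs kept. Put $v_i=\varphi(y_i)-\varphi(x_i)$ and $u_i=(I-\Pi)v_i$. Accept when both
$$\Big\|\frac1{n'}\sum_i\Pi v_i\Big\|^2\le\frac4{\alpha n'}\quad\text{and}\quad\frac s{n'}\sum_{\text{blocks }B}\Big\|\sum_{i\in B}u_i\otimes u_i\Big\|\le\frac{8(32\log s+2)}\alpha. \tag{1}$$
These quantities can be computed from $O(sn)$ entries of the Gram matrix, fixed in advance.

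**Theorem 5.** *The test (1) has level $\alpha$ for all $P=Q$. Its exponent is at least*
$$D_0-\frac{(32\log s+2)\|f\|^2}{\alpha s}.$$

At load $c$ the loss is thus $O(c^{-1}\log c)$, compared with order $c^{-1/2}$ for the best incomplete U-test. The proof is in Appendix F.

## 7 Concluding Remarks

Universal optimality can be attained in linear time exactly when a draw from the model can be located with finitely many kernel evaluations on average. The usual linear-time U-statistics do not attain it. Blocks are asymptotically the best design for them, and tests based on locations are quadratically more efficient.

Some gaps remain. We have not settled the case $c=\kappa$, the exact constant in Theorem 2, or the need for the logarithm in Theorem 5. Section 5 does not cover unbounded Stein kernels. Our budget counts kernel evaluations on the data, and we make no claim about the other computations needed by the tests of Section 4.

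# Supplementary Material

## A Proof of Theorem 1

### A.1 Achievability

Take probes whose errors tend to zero, of cost at most $c$ in the first case and $c-2$ in the second. Draw a point from the conditional law of $x$ given the record under $P$, and round it to a sufficiently fine finite set. This gives finitely valued estimates $\hat x_j$ with $\|\varphi(\hat x_j)-\varphi(x)\|\to0$ in probability under $P$.

If $Q\ll P$, the convergence also holds under $Q$, and we set $W_j=\hat x_j$.

In the second case, use two more evaluations to compute this distance. Set $W_j=\hat x_j$ if it is at most $\delta_j$, and $W_j=\bot$ otherwise. Choose $\delta_j\to0$ so slowly that $P_j(\bot)\to0$.

Let $G$ be bounded and Lipschitz on $\mathcal H$. Apply the variational formula for the KLD to the function equal to $G\circ\varphi$ on $\mathcal X$ and to $-L$ at $\bot$. In both cases,
$$\liminf_jD(P_j\|Q_j)\ge P(G\circ\varphi)-\log\big(Qe^{G\circ\varphi}+e^{-L}\big).$$
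The supremum over $G$ and $L$ is the KLD between the images of $P$ and $Q$ under $\varphi$. This equals $D(P\|Q)$, because a continuous injection between Polish spaces is a Borel isomorphism onto its image. Lemma 2 completes the proof of part 2.

### A.2 Converse

**A potential for one observation.** For a law $\pi$, let $V(\pi)=\int\|\varphi-\int\varphi\,d\pi\|^2d\pi\le1$. Let $U(\pi)$ be the infimum over probes of cost plus $\Lambda$ times error, both computed with $x\sim\pi$. Then
$$0\le U(\pi)\le\Lambda V(\pi),\qquad U(\pi)\le1+\mathbf E\,U(\pi'), \tag{2}$$
where $\pi'$ is the posterior after any one evaluation. These are the Bellman inequalities of a Borel control problem with nonnegative costs, whose value $U$ is universally measurable [3, Chapter 9].

Fix $c<c'<\kappa$. Probes of cost at most $c'$ have error bounded away from zero. We can therefore fix $\Lambda$ so large that $U(P)\ge c'$. Choose $p,\delta\in(0,1)$ with
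$$c'':=(1+\delta)(1+\Lambda p)c<c'.$$

**Decoupling the observations.** Run the test under $P$. Independently, put each index in a set $I$ with probability $p$. Consider an observer who knows $I$, the seed, all $x_i$ with $i\notin I$, and the answers received so far. Whenever the test evaluates $k(x_i,x_j)$ for distinct $i,j\in I$, the observer is also shown $x_i$ and $x_j$.

Each step reveals either a function of one observation or two entire observations, selected on the basis of the past. The observer's posterior therefore remains a product $\bigotimes_i\pi_i$. Let $\mathcal G_n$ be the observer's final information.

Let $N_I$ count the evaluations between distinct members of $I$. Consider the process
$$\sum_{i\in I}\big(\ell_i+U(\pi_i)\big)+2\Lambda N_I,$$
with each quantity taken at the current step. By (2), it is a submartingale. It has bounded increments and at most $cn$ steps, and it starts at $|I|U(P)$. By Azuma's inequality, with probability tending to one the final values satisfy
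$$\sum_{i\in I}\ell_i+2\Lambda N_I+\Lambda\sum_{i\in I}V(\pi_i)\ge pc'n-o(n). \tag{3}$$

The run of the test does not depend on $I$. Given the data and the seed, the first two terms in (3) thus have expectation at most $pcn(1+\Lambda p)$. By Markov's inequality, their sum is at most $pc''n$ with conditional probability at least $\delta/(1+\delta)$.

The test accepts with probability at least $1-\alpha$. Hence there are $v_0,\delta_0>0$, independent of the test, such that for large $n$
$$\mathbf P_P\Big(\text{accept and }\sum_iV(\pi_i)\ge v_0n\Big)\ge\delta_0. \tag{4}$$

**Choosing the alternative.** Let $(e_j)$ be an orthonormal basis of $\mathcal H$. Then $|e_j|\le1$ and $V(\pi)=\sum_j\operatorname{Var}_\pi e_j$. Also
$$\mathbf E\sum_i\sum_{j>J}\operatorname{Var}_{\pi_i}e_j\le n\sum_{j>J}Pe_j^2.$$
Fix $J$ so that the right side is at most $v_0\delta_0n/4$. By (4) and Markov's inequality, some $j\le J$ satisfies, for infinitely many $n$,
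$$\mathbf P_P\Big(\text{accept and }\sum_i\operatorname{Var}_{\pi_i}e_j\ge\frac{v_0n}{2J}\Big)\ge\frac{\delta_0}{2J}.$$
In particular, $e_j$ is not $P$-a.s. constant.

Take $g=e_j$ in Lemma 3. Since $e^y\ge1+y+y^2/4$ for $y\ge-2$, we have $L_i\ge\frac15\operatorname{Var}_{\pi_i}e_j$. The loss at $Q\propto e^{e_j}P$ is therefore at least $v_0/(10J)$. ∎

## B Proof of Corollary 1

An evaluation at $z$ reveals exactly $|x-z|$. By the estimates in A.1, errors tend to zero exactly when $x$ can be estimated consistently in probability.

Take $d$ affinely independent locations in the hyperplane $\{x_d=-L\}$. They determine $x$ whenever $x_d>-L$. Letting $L\to\infty$ gives $\kappa\le d$.

For the converse, fix the seed and consider a probe with $d-1$ evaluations and an estimate $\hat x$. We may assume that its locations are affinely independent, since a location in the affine hull of earlier ones gives no information.

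Disintegrate Lebesgue measure along the answers. After $t\ge1$ answers, $x$ is uniform on a sphere of dimension $d-t$, whose radius we call $r_t$. The first sphere comes from polar coordinates, and each later answer slices the current sphere by parallel hyperplanes.

Let $B_L$ be the ball of radius $L$ about the origin. Define
$$v_t(\delta)=\operatorname{Leb}\{x\in B_L:r_t\le\delta\}\quad(t<d),\qquad v_d(\delta)=\operatorname{Leb}\{x\in B_L:|x-\hat x|\le\delta\}.$$
Then $v_1(\delta)=O(\delta^d)$.

Given $t$ answers, the event defining $v_{t+1}(\delta)$ confines $x$ to at most two balls of radius $2\delta$. They are centered at the poles of the current sphere, or at $\hat x$. Suppose $r_t>\sqrt\delta$. If such a ball meets the sphere inside $B_L$, it carries at most $O(\sqrt\delta)$ times the spherical measure of $B_{L+1}$. Consequently
$$v_{t+1}(\delta)\le v_t(\sqrt\delta)+O_{d,L}(\sqrt\delta).$$
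Thus $v_d(\delta)\to0$ as $\delta\to0$, uniformly over probes.

Since $P$ has a density, the probability of stopping within $d-1$ evaluations with $|x-\hat x|\le\delta$ also tends to zero uniformly. Hence $\kappa\ge d$.

In the Hilbert space case, treat all but the first $d$ principal coordinates as part of the seed. What remains is a problem with distance queries and a nondegenerate Gaussian law on $\mathbb R^d$. So $\kappa\ge d$ for every $d$. ∎

## C Proof of Theorem 2

### C.1 Upper Bound

Put $v_z=k(\cdot,z)/\lambda\in L^2(P)$ and $A=\int v_z\otimes v_z\,dP(z)=\Sigma^2/\lambda^2$. Give a finite list $S=(z_1,\dots,z_s)$ the weight
$$\frac1{s!}\det\big(\langle v_{z_i},v_{z_j}\rangle\big)\,P(dz_1)\cdots P(dz_s).$$
By the Cauchy–Binet formula, the total weight over all $s\ge0$ is $\det(I+A)$. Normalize it to a probability law. Differentiating $\det(I+tA)$ at $t=1$ gives
$$\mathbf E|S|=\operatorname{tr}A(I+A)^{-1}\le c.$$

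Adjoining a vector $g$ multiplies a Gram determinant by the squared distance of $g$ from the span. Comparing coefficients of $t$ in $\det(I+A+t\,g\otimes g)$ therefore gives
$$\mathbf E\operatorname{dist}^2_{L^2(P)}\big(g,\operatorname{span}\{v_z:z\in S\}\big)=\langle g,(I+A)^{-1}g\rangle.$$
Every $g\in\mathcal H$ can be written as $\Sigma^{1/2}u$ with $\|u\|_{L^2(P)}\le\|g\|_{\mathcal H}$. Since $\lambda^2t/(t^2+\lambda^2)\le\lambda/2$, the last display is at most $\lambda\|g\|_{\mathcal H}^2/2$.

Let the probe draw $S$ and evaluate $k(x,z)$ for $z\in S$. Its record $Y$ determines the value at $x$ of every function in the span. If $\|f\|<\infty$, it follows that $\mathbf E\operatorname{Var}(f\mid Y)\le\lambda\|f\|^2/2$. The oscillation of $f$ is at most $2\|f\|$, so
$$D(P\|Q)-D(P_Y\|Q_Y)=\mathbf E\log\mathbf E\big[e^{-(f-\mathbf E[f\mid Y])}\mid Y\big]\le\tfrac12e^{2\|f\|}\,\mathbf E\operatorname{Var}(f\mid Y).$$
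Apply Lemma 2 to increasing finite partitions that generate $Y$.

Finally, $t^2/(t^2+\lambda^2)\le t/(2\lambda)$ and $\operatorname{tr}\Sigma\le1$, so $\lambda=1/(2c)$ is allowed.

### C.2 Lower Bound

Let $M=4c$, $\mathcal X=\{1,\dots,M\}\times\{\pm1\}$ and
$$k((m,s),(m',s'))=ss'\,\mathbf 1\{m=m'\}.$$
Let $P$ be uniform and $dQ/dP\propto e^{\epsilon s}$, where $\epsilon=\rho/\sqrt M$. Then $\|f\|=\rho$.

Work under $P$, and ignore the constant values $k(x_i,x_i)$. Call an observation *hit* once it has taken part in an evaluation with a nonzero answer. Give it potential $1$ if it is hit, and $\min(\ell_i/M,1)$ otherwise.

Suppose $x_i$ is not hit and $\ell_i<M$. Given the past and all other observations, $m_i$ is uniform on at least $M-\ell_i$ values. One more evaluation therefore raises its potential, in conditional expectation, by at most
$$\frac1M+\frac{1-(\ell_i+1)/M}{M-\ell_i}\le\frac2M.$$
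By Azuma's inequality, with probability tending to one at most $2cn/M+o(n)=n/2+o(n)$ observations are hit.

Let $\mathcal G_n$ contain the seed, all $m_i$, all answers, and the signs of the hit observations. The other signs have never been read, so they remain independent and uniform. Each contributes $L_i=\log\cosh\epsilon$. Lemma 3 gives the claim. ∎

## D Proof of Theorem 3

### D.1 The B-Test

Let $B=c+1$, and let $\hat Q$ be the empirical measure of the observations used. In each block,
$$\sum_{i\ne j}h(z_i,z_j)=\Big\|\sum_i\Phi(z_i)\Big\|^2-\sum_ih(z_i,z_i).$$
By Jensen's inequality over blocks, acceptance implies
$$\|\mu_{\hat Q}\|^2\le B^{-1}\int h(z,z)\,d\hat Q+o(1)\qquad(n\to\infty).$$
Sanov's theorem and compactness of the sublevel sets give
$$E(Q)\ge\min\Big\{D(R\|Q):\|\mu_R\|^2\le B^{-1}\int h(z,z)\,dR\Big\}.$$
By Lemma 4, the minimizers tend to $P_0$ as $B\to\infty$. They therefore satisfy $\|\mu_R\|^2\le(\tau+o(1))/B$. Concavity of $\omega$ proves part 1. With Lemma 4, it also gives the upper bound in part 3.

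### D.2 Arbitrary Designs

We bound $Q^n(T\le0)$ from below, uniformly over nonzero fixed weights. This also covers random weights.

Fix $\epsilon\in(0,1/4)$. Constants in $O(\cdot)$ may depend on $h,Q,\epsilon$, but not on $c$, $n$ or the weights. In Steps 1–4, $o(\cdot)$ refers to $c\to\infty$, with the same uniformity.

**Step 1: the shifted marginals.** Let $d_i$ be the degree of $i$.

- For part 2, put $a_i=a_*=c^{-1/2}$.
- For part 3, let $\{p,q\}$ be an edge of largest absolute weight. Put $a_i=0$ if $i\in\{p,q\}$ or $d_i>c/\epsilon$, and $a_i=(d_i+\epsilon c)^{-1/2}$ otherwise. Put $a_*=(\epsilon c)^{-1/2}$.

In both cases $a_i\le a_*$ and $d_ia_i^2\le1$, and every nonzero $a_i$ is of order $c^{-1/2}$. In part 3, Jensen's inequality gives
$$\frac1n\sum_ia_i\ge\frac{(1+\epsilon)^{-1/2}-\sqrt\epsilon}{\sqrt c}-O(1/n). \tag{5}$$

Let $r=a_*\sqrt\tau$. Choose $R$ with $dR/dQ$ bounded, $\|\mu_R\|\le r$ and $D(R\|Q)\le D_0-(1-\epsilon)\omega(r)$. Such an $R$ is obtained by truncating the density of the minimizer at radius $(1-\epsilon/2)r$. Define
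$$b_i=\sqrt{1-3\epsilon}\,\frac{a_i}{a_*},\qquad R_i=(1-b_i)P_0+b_iR.$$
Then $R_i\ge\epsilon P_0$, and $R_i\to P_0$ in total variation by Lemma 4. By convexity,
$$D(R_i\|Q)\le D_0-(1-\epsilon)b_i\,\omega(r). \tag{6}$$

For a function $\psi$ with values in $\mathbb R^J$, define the operator $\Psi m=\int\Phi\,\langle m,\psi\rangle\,dP_0$. By Parseval's identity we can fix a bounded $\psi$ with
$$P_0\psi=0,\qquad P_0\psi\psi^\top=I,\qquad \tau':=\|\Psi\|_{\rm HS}^2\ge(1-\epsilon)\tau.$$
Then $\langle\mu_{R_i},\mu_{R_j}\rangle=\theta\tau'a_ia_j$ for a single number $\theta\in[0,1-2\epsilon]$.

**Step 2: the correlations.** Put $\Theta_{ij}=-a_ia_j(\theta+\epsilon\operatorname{sign}w_{ij})$ on edges, and $\Theta_{ij}=0$ elsewhere. Since $d_ia_i^2\le1$, we have $\|\Theta\|\le1-\epsilon$, and each row of $\Theta$ has squared norm at most $a_*^2$.

Let $I+\Theta=GG^\top$ be the Cholesky factorization, and let $\Gamma$ be the strictly lower triangular part of $G$. Then $\|\Gamma\|\le3$. Every leading block of $I+\Theta$ is at least $\epsilon I$, so the rows of $\Gamma$ satisfy $|\Gamma_i|^2\le a_*^2/\epsilon=O(1/c)$. Hence $G_{jj}=1-O(1/c)$.

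For $j<i$, the identity $\Theta_{ij}=\Gamma_{ij}G_{jj}+\sum_{l<j}\Gamma_{il}\Gamma_{jl}$ now gives
$$|\Gamma_{ij}|+\sum_{l<j}|\Gamma_{il}\Gamma_{jl}|=O(1/c),\qquad\Gamma_{ij}+\sum_{l<j}\Gamma_{il}\Gamma_{jl}=\Theta_{ij}+O(c^{-2}). \tag{7}$$
If $a_i=0$, row $i$ and column $i$ of $\Gamma$ vanish.

**Step 3: a joint law.** Define a law $\nu$ for $z_1,\dots,z_n$ sequentially. Given the past, set
$$m_i=\sum_{j<i}\Gamma_{ij}\xi_j,\qquad\tilde m_i=m_i\mathbf 1\{|m_i|\le c^{-1/3}\},\qquad\nu_i=R_i+\langle\tilde m_i,\psi\rangle P_0.$$
Draw $z_i\sim\nu_i$ and put $\xi_i=\psi(z_i)-\nu_i\psi$.

For large $c$, $\nu_i$ is a probability measure with $R_i/2\le\nu_i\le2R_i$. It is within $o(1)$ of $P_0$ in total variation.

The $\xi_i$ are bounded martingale differences. Hence $m_i$ is centered and subgaussian with variance parameter $O(1/c)$. In particular,
$$\mathbf E|m_i-\tilde m_i|^2=o(c^{-2}). \tag{8}$$
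If $a_i=0$, then $z_i\sim P_0$ independently of all other coordinates.

**Step 4: the statistic under $\nu$.** The conditional mean of $\Phi(z_i)$ is $\mu_{R_i}+\Psi\tilde m_i$. For an edge with $j<i$, equation (8) and orthogonality of martingale differences give
$$\mathbf Eh(z_i,z_j)=\langle\mu_{R_i},\mu_{R_j}\rangle+\Gamma_{ij}\mathbf E\langle\Psi\xi_j,\Phi(z_j)\rangle+\sum_{l<j}\Gamma_{il}\Gamma_{jl}\mathbf E\|\Psi\xi_l\|^2+o(1/c).$$
Each expectation on the right equals $\tau'+o(1)$, because it would equal $\tau'$ if the conditional law were $P_0$. By (7),
$$\mathbf Eh(z_i,z_j)=-\epsilon\tau'a_ia_j\operatorname{sign}w_{ij}+o(1/c).$$
If $a_ia_j=0$, this mean is exactly zero.

Now fix a large $c$. Below, $\delta>0$ denotes constants that may depend on $c$, but not on $n$ or the weights.

In part 2, $\mathbf ET\le-\delta\sum|w_{ij}|$ and $|T|\le K\sum|w_{ij}|$. Thus $\nu(T\le0)\ge\delta/K$.

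In part 3, $\mathbf ET\le0$ and $|T|\le Kcn|w_{pq}|$. The term $h(z_p,z_q)$ is orthogonal to all other terms, so $\mathbf ET^2\ge w_{pq}^2\iint h^2\,dP_0\,dP_0$. This integral is positive because $\tau>0$. Therefore
$$\nu(T\le0)\ge\frac{\mathbf E|T|}{2\|T\|_\infty}\ge\frac{\mathbf ET^2}{2\|T\|_\infty^2}\ge\frac\delta{n^2}.$$

**Step 5: the change of measure.** The conditional mean of $\log(d\nu_i/dQ)(z_i)$ is
$$D(R_i\|Q)+D(\nu_i\|R_i)+\langle\tilde m_i,v_i\rangle,\qquad v_i=\int\psi\log\frac{dR_i}{dQ}\,dP_0. \tag{9}$$
The chi-square bound gives $D(\nu_i\|R_i)\le c^{-2/3}/\epsilon$.

Also $|v_i|=O(1)$. Indeed, $\log(dR_i/dQ)=f_0+\log\rho_i$ holds $P_0$-a.s., where $f_0$ is integrable, $\rho_i\ge\epsilon$ and $P_0\rho_i\le1$.

To bound the sum of the last terms in (9), write
$$\sum_i\langle\tilde m_i,v_i\rangle\le\sum_j\langle\xi_j,(\Gamma^\top v)_j\rangle+O(c^{1/3})\,|\Gamma\xi|^2.$$
The first sum on the right is a martingale whose squared coefficients sum to $O(n)$. It is at most $nc^{-2/3}$ except with probability exponentially small in $n$.

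For the second term, $\mathbf Ee^{\langle t,\xi\rangle}\le e^{C|t|^2/2}$ for all $t\in\mathbb R^{nJ}$, with $C=O(1)$. Take $s=1/(18C)$ and integrate against a Gaussian vector, as in [18]. This gives
$$\mathbf Ee^{s|\Gamma\xi|^2/2}\le\det(I-sC\,\Gamma\Gamma^\top)^{-J/2}\le e^{sCJ\|\Gamma\|_{\rm F}^2}=e^{O(n/c)}.$$
So $|\Gamma\xi|^2=O(n/c)$ except with probability exponentially small in $n$.

It remains to compare $\log(d\nu/dQ^n)$ with the sum of the conditional means (9).

- In part 2, all $R_i$ coincide and $\nu_i\le2R_i$. The increments are therefore uniformly integrable, and the difference is $o(n)$ in probability by truncation.
- In part 3, the increments are bounded. The difference exceeds $nc^{-2/3}$ with exponentially small probability.

In each case the exceptional probability is negligible compared with the lower bound from Step 4. Write $\bar b=n^{-1}\sum_ib_i$. By (6), for large $n$ there is an event of $\nu$-probability at least $\delta n^{-2}$ on which $T\le0$ and
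$$\frac1n\log\frac{d\nu}{dQ^n}\le D_0-(1-\epsilon)\bar b\,\omega(r)+O(c^{-2/3}).$$
Consequently
$$\beta_n\ge\delta n^{-2}\exp\big\{-n\big[D_0-(1-\epsilon)\bar b\,\omega(r)+O(c^{-2/3})\big]\big\}.$$

Concavity gives $\omega(r)\ge\text{constant}\cdot r$ for small $r$, so the term $O(c^{-2/3})$ is negligible.

In part 2, $\bar b=\sqrt{1-3\epsilon}$ and $r=\sqrt{\tau/c}$. In part 3,
$$\bar b\,\omega(r)=\sqrt{(1-3\epsilon)\tau}\;\Big(\frac1n\sum_ia_i\Big)\frac{\omega(r)}r,$$
and we apply (5) and Lemma 4. Letting $c\to\infty$ and then $\epsilon\to0$ proves both lower bounds. ∎

## E Proof of Theorem 4

Write $\operatorname{avg}$ for the average over edges. Let $(1+\zeta_n)/2$ be the maximum cut fraction. By multilinearity,
$$\min_{s\in[-1,1]^n}\operatorname{avg}s_is_j=-\zeta_n .$$

**Sufficiency.** Let $\hat Q$ be the empirical measure and $v_i=\Phi(z_i)-\mu_{\hat Q}$. Regularity gives
$$T=\|\mu_{\hat Q}\|^2+\operatorname{avg}\langle v_i,v_j\rangle.$$
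Take centered Gaussian variables with covariances $\langle v_i,v_j\rangle$, and clip them to $[-L,L]$. Their variances are at most $4K$. Clipping therefore changes each covariance by at most some $\eta(L)$ that tends to zero as $L\to\infty$. Hence, for every sample,
$$T\ge\|\mu_{\hat Q}\|^2-L^2\zeta_n-\eta(L).$$
If $\zeta_n\to0$, acceptance forces $\|\mu_{\hat Q}\|=o(1)$. Sanov's theorem then gives $E(Q)\ge D_0$, as in D.1. Lemma 1, applied to $P_0$, gives equality.

**Necessity.** Suppose $\zeta_n\ge\zeta>0$ along a subsequence. Choose a bounded $u$ with $P_0u=0$ and $P_0(uf_0)<0$. For small $|b|$,
$$D((1+bu)P_0\|Q)\le D_0+b\,P_0(uf_0)+b^2P_0u^2. \tag{10}$$
By minimality of $P_0$, it follows that $P_0(u\Phi)\ne0$.

Let $s\in\{\pm1\}^n$ be a maximum cut, with mean $\bar s$. For small $t>0$, put
$$b_i=t\big(1+\sqrt{2/\zeta}\,(s_i-\bar s)\big).$$
The $b_i$ have mean $t$ and mean square at most $t^2(1+2/\zeta)$. Regularity gives $\operatorname{avg}b_ib_j\le-t^2$.

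Under $\nu=\bigotimes_i(1+b_iu)P_0$, we thus have $\mathbf ET\le-t^2\|P_0(u\Phi)\|^2$. Changing one observation changes $T$ by at most $4K/n$, so $\nu(T<0)\to1$.

By (10) and the law of large numbers, $n^{-1}\log(d\nu/dQ^n)\le D_0+tP_0(uf_0)+O(t^2)$ with probability tending to one. For small $t$, a change of measure gives $E(Q)<D_0$. ∎

## F Proof of Theorem 5

**Level.** Let $P=Q$. Since $\mathbf E\|n'^{-1}\sum_iv_i\|^2\le2/n'$, the first condition in (1) fails with probability at most $\alpha/2$.

For the second condition we use a standard Nyström argument; compare [24]. Let $a_1,\dots,a_s$ be the landmark features, and let $a_1',\dots,a_s'$ be independent copies. Put
$$A=\sum_ia_i\otimes a_i,\qquad A'=\sum_ia_i'\otimes a_i',\qquad \theta=32\log s,$$
and define
$$M=(A+A'+\theta I)^{-1/2},\qquad X_i=M(a_i'\otimes a_i'-a_i\otimes a_i)M.$$
The $X_i$ act on a space of dimension at most $2s$, and $\|\sum_iX_i^2\|\le2/\theta$. Exchanging $a_i$ and $a_i'$ reverses the sign of $X_i$ and preserves both $M$ and the joint law.

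For fixed symmetric $N\times N$ matrices and independent signs $\sigma_i$, Tropp [27, Theorem 4.1] proves
$$\mathbf P\Big(\lambda_{\max}\Big(\sum_i\sigma_iX_i\Big)\ge t\Big)\le N\exp\Big(-\frac{t^2}{2\|\sum_iX_i^2\|}\Big).$$
Take $t=1/2$. Then $A'\preceq3A+\theta I$ except with probability $2se^{-\theta/16}=2/s$. Since $(I-\Pi)A=0$ and $\|A'\|\le s$,
$$\mathbf E\|(I-\Pi)A'(I-\Pi)\|\le\theta+2.$$

Now $v_i\otimes v_i\preceq2\varphi(y_i)\otimes\varphi(y_i)+2\varphi(x_i)\otimes\varphi(x_i)$. Each block norm in (1) therefore has mean at most $4(\theta+2)$. By Markov's inequality, the second condition fails with probability at most $\alpha/2$.

**Exponent.** Suppose $f-g$ is constant for some $g\in\mathcal H$, and condition on the landmarks. The density of $P\times Q$ with respect to $R^*\times R^*$ is $e^{-D_0+\langle g,v\rangle/2}$, where $v=\varphi(y)-\varphi(x)$.

Let $\mathcal C$ be the second event in (1). On the first event, $\sum_i\langle g,\Pi v_i\rangle=O(\sqrt n)$. Hence, uniformly in the landmarks, the conditional probability of acceptance is at most
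$$e^{-n'D_0+O(\sqrt n)}\,\mathbf E_{R^*\times R^*}\Big[\mathbf 1_{\mathcal C}\exp\Big(\tfrac12\sum_i\langle g,u_i\rangle\Big)\Big].$$

Exchanging $y_i$ and $x_i$ reverses the sign of $u_i$ and preserves both this law and $\mathcal C$. Averaging over all such exchanges replaces the exponential by $\prod_i\cosh(\langle g,u_i\rangle/2)$. On $\mathcal C$, this product is at most
$$\exp\Big(\frac18\sum_i\langle g,u_i\rangle^2\Big)\le\exp\Big(\frac{n'(\theta+2)\|g\|_{\mathcal H}^2}{\alpha s}\Big).$$
Since $n'/n\to1$, taking the infimum over $g$ completes the proof. ∎
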